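# Relax-and-Cut with One Lagrangian Solution at a Time

Claude

*Autonomous unpublished manuscript*

### A Sharp Threshold for the Traveling Salesman Problem

**Abstract.** Relax-and-Cut methods often separate the integer solutions of the Lagrangian subproblem, because these are easier to cut off than fractional points. We determine the worst-case price of this choice for the 1-tree relaxation of the Traveling Salesman Problem with $N$ cities. The oracles we consider attach to each 1-tree an arbitrary list of valid inequalities, fixed before the costs are known. Let $\phi$ be the golden ratio. Lists of length $O(\phi^N)$ detect every violation of a blossom inequality. For any choice of lists, however, there is a metric instance on which one blossom inequality closes the duality gap, while the first $\phi^{N-o(N)}$ entries of the lists yield no improvement on the Held–Karp bound. This holds when the separated 1-trees come from optimal solutions of the master problem, or from multipliers obeying a bound given in advance. We apply the result to the dynamic bundle method of Belloni and Sagastizábal, when it separates only 1-trees, keeps the degree constraints dualized, and has prox-parameters bounded away from zero.

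## 1. Introduction

Let $\mathcal Q$ be the set of 1-trees of the complete graph on $N$ cities. The Traveling Salesman Problem (TSP) can be written as

$$\min_p\ \langle c,p\rangle\quad\text{subject to}\quad p\in\mathcal Q,\qquad g_j(p)\le 0,\ j\in L. \tag{1}$$

Here $L$ contains the degree constraints and any number of further valid inequalities. The dual problem is

$$\min_{x\ge0} f(x),\qquad f(x):=-\min_{p\in\mathcal Q}\Big\{\langle c,p\rangle+\sum_{j\in L}x_jg_j(p)\Big\}, \tag{2}$$

and each value $-f(x)$ is a lower bound for (1). Dualizing only the degree constraints gives the Held–Karp bound [HK70].

Relax-and-Cut methods [Luc92, EGM94] improve such bounds by dualizing a small, changing set $J\subset L$ supplied by a separation oracle. One of their attractions is that the oracle can work on points of $\mathcal Q$. Ralphs and Galati [RG05, RG06] call this *structured separation* and develop it for Dantzig–Wolfe methods as well. For the TSP the incentive is strong, since separating comb inequalities from general points is NP-hard [FDT26].

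The dynamic bundle method of Belloni and Sagastizábal [BS04, Algorithm 4] calls the oracle at each active Lagrangian solution in turn. They prove convergence, and finite termination in the polyhedral case, assuming that the oracle eventually finds nothing outside $J$ at those points; see [BS09, Kiw10] for later developments. In their TSP experiments, the oracle searches a 1-tree for violated regular path inequalities. Their Remark 1 gives a two-variable example in which the only useful constraint is never the most violated one at a Lagrangian solution. An oracle that skips the members of $J$ does reach it in the end. This raises two questions. How many useless inequalities may come first, and can a better oracle avoid them?

We answer both for blossom inequalities, the simplest regular path inequalities. Put

$$\Phi(N,t):=\sum_{0\le j\le \min(t,N/2)}\binom{N-j}{j}.$$

This is the number of matchings with at most $t$ edges in a path on $N$ vertices. It is $\Theta(N^t)$ for fixed $t$, and $\Phi(N,N)=\Theta(\phi^N)$ with $\phi=(1+\sqrt5)/2$. For blossoms with at most $t$ teeth and large $N$, we show the following.

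- Lists of $2\Phi(N,t)$ inequalities per 1-tree suffice to reach the bound given by these blossoms (Lemma 2).
- For $t\ge9$, lists shorter than $\Phi(N,t)N^{-36}$ do not suffice (Theorem 11). Thus listing every violated blossom is optimal up to a polynomial factor.
- For $t\ge\sqrt N$, lists shorter than $\Phi(N,t)N^{-8\sqrt N}$ give no improvement on the Held–Karp bound for some metric instance whose gap is closed by one such blossom (Theorem 10).

The lower bounds allow all valid inequalities and unlimited computation. They have two restrictions. First, the oracle does not see the costs, and it uses $J$ only to skip inequalities. Corollary 12 relaxes this by allowing $o(N)$ bits of side information and averages of $o(N)$ 1-trees. Second, the separated 1-trees must come from optimal master solutions or from bounded multipliers. Theorem 14 verifies this for the dynamic bundle method. The bounds do not apply to the separation of arbitrary fractional points, which takes polynomial time for blossoms [PR82].

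The closest lower bounds we know concern a single formulation meant to serve all costs. Kaibel and Weltge [KW15] use *hiding sets* to show that a polyhedron whose integer points are the tours needs $2^{\Omega(N)}$ inequalities. Avis and Tiwary [AT15] give exponential bounds on extended formulations for comb inequalities. Bounds of this size do not exclude even one inequality per 1-tree, because there are $N^{\Theta(N)}$ 1-trees. From [KW15] we borrow the principle that no valid inequality cuts off several points whose average is a combination of tours, and the idea of exchanging edges in a ring of gadgets to produce those tours. Our points must in addition satisfy the subtour constraints and be combinations of very few 1-trees. We know of no earlier lower bound for structured separation.

Section 2 describes the oracles and gives the upper bound. Section 3 constructs the instances, and Section 4 studies how many of them one inequality can serve. The lower bounds are in Section 5 and their application to bundle methods is in Section 6. Section 7 concludes.

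Edge sets are identified with their incidence vectors. We write $\delta(H)$ for the set of edges with exactly one end in $H$, and $p(A)=\sum_{e\in A}p_e$. The symbol $|\cdot|$ denotes cardinality or Euclidean norm.

## 2. Separating one primal point at a time

### 2.1. Bounds and blossoms

Fix a root city $o$. A 1-tree consists of a spanning tree on the other cities and two edges at $o$. It has $N$ edges, so on $\operatorname{conv}\mathcal Q$ the degree constraints $p(\delta(v))-2\le0$ together force all degrees to equal 2. Let $P$ be the set of points of $\operatorname{conv}\mathcal Q$ satisfying them.

An affine inequality $g(p)\le0$ is *valid* if all tours satisfy it. For a finite set $S$ of valid inequalities, the *master problem* is

$$z(S):=\min\{\langle c,p\rangle: p\in P,\ g(p)\le0\text{ for all }g\in S\}. \tag{3}$$

By weak duality, multipliers supported on $S$ and the degree constraints give bounds of at most $z(S)$. We write $\mathrm{HK}=z(\emptyset)$, and $\mathrm{OPT}$ for the length of a shortest tour.

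Let $H$ be a set of cities and let $F\subset\delta(H)$ be a matching of odd size, whose edges are called *teeth*. The *blossom inequality* is

$$\beta_{H,F}(p):=p(\delta(H)\setminus F)+\sum_{e\in F}(1-p_e)\ \ge\ 1. \tag{4}$$

For an edge set $T$, the number $\beta_{H,F}(T)$ is the size of the symmetric difference of $T\cap\delta(H)$ and $F$. Hence $\beta_{H,F}\ge0$ on $\operatorname{conv}\mathcal Q$, and (4) is valid because tours meet cuts in an even number of edges. Let $z_t$ be the value of (3) when $S$ consists of all blossoms with at most $t$ teeth.

### 2.2. Lists

**Definition 1.** *A* list system *$\Lambda$ assigns to each 1-tree $T$ a sequence $\Lambda(T)$ of valid inequalities, independently of $c$. Let $\Lambda_s(T)$ consist of its first $s$ entries, or all of them if there are fewer.*

*A* run *starts with the degree constraints, submits 1-trees to the oracle, and adds or removes inequalities. It has* depth at most $s$ *if each added inequality lies in $\Lambda_s(T)$ for some 1-tree $T$ already submitted.*

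Any deterministic heuristic that looks only at $T$ defines a list system. So does a *ranking oracle*. Such an oracle orders the inequalities of $L$ violated by $T$, for instance by decreasing violation, and returns the first ones outside $J$. Ranking oracles satisfy the exactness condition (5) of [BS04]. They go beyond position $s$ only if the resulting working set has more than $s$ elements.

We consider two kinds of submitted 1-trees $T$.

- **(M)** $T$ has positive weight in a decomposition into 1-trees of an optimal solution of (3), where $S$ consists of inequalities generated so far.
- **(B$_\rho$)** $T$ attains the inner minimum in (2), for multipliers of size at most $\rho$ supported on the degree constraints and the inequalities generated so far.

A basic run of kind (M) is *price-and-cut*. It solves (3), decomposes the solution $\pi$, adds $\Lambda_s(T)$ for each 1-tree in the decomposition, and stops when $\pi$ satisfies all these inequalities.

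Call $\Lambda_s$ *$t$-complete* if every convex combination $\pi=\sum_i\alpha_iT_i\in P$, with all $\alpha_i>0$, that violates a blossom with at most $t$ teeth also violates a member of some $\Lambda_s(T_i)$. In that case price-and-cut stops with a bound of at least $z_t$.

The upper bound combines two familiar facts. An inequality violated by $\pi$ is violated by some $T_i$ [RG06], and a cut is determined by its edges in a spanning tree, as exploited in [Kar00].

**Lemma 2.** *Let $\Lambda(T)$ list the blossoms with at most $t$ teeth that are violated by $T$. These lists have length at most $2\Phi(N,t)$ and are $t$-complete.*

*Proof.* Completeness follows from linearity. If $T$ violates (4), then $F=T\cap\delta(H)$. Since $T$ is connected, $F$ determines $\delta(H)$. It therefore suffices to count the matchings of $T$ with at most $t$ edges.

A forest on $n$ vertices has at most $\Phi(n,t)$ of them. This is clear if $t=0$ or there are no edges. Otherwise, distinguish whether the edge at a given leaf is used, and apply induction with $\Phi(n,t)=\Phi(n-1,t)+\Phi(n-2,t-1)$. A 1-tree is a tree plus one edge, and that edge at most doubles the count. □

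## 3. The instances

### 3.1. Rings

Fix an odd integer $D\ge3$ with $N\ge6D+1$. Indices $r$ are taken modulo $D$. The cities are the root $o$, the $2D$ *terminals* $w_r^0,w_r^1$, and the vertices of $D$ disjoint cycles $Z_1,\dots,Z_D$ whose lengths are as equal as possible. All lengths are at least 4, and the largest one, $M$, is at most $N/D$.

Each edge $e$ receives a *level* $\kappa_e$:

- level 0 for the *rigid* edges $ow_1^0$, $ow_1^1$ and $w_r^0w_r^1$, $2\le r\le D$;
- level 1 for the edges of the cycles;
- level 2 for the *links*, which join each vertex of $Z_r$ to $w_r^0,w_r^1,w_{r+1}^0,w_{r+1}^1$;
- level 3 for all other edges.

Let $\mathcal T$ be the set of 1-trees of minimum total level.

Take adjacent vertices $y,z$ of $Z_r$, in either order, and $a,b\in\{0,1\}$. The *passage* $(y,z,a,b)$ is obtained from $Z_r$ by deleting $yz$ and adding the links $yw_r^a$ and $zw_{r+1}^b$. It is a path from $w_r^a$ to $w_{r+1}^b$ through all of $Z_r$. Its *type* is $(a,b)$, called *straight* if $a=b$ and *crossing* otherwise. A *ring* consists of the rigid edges and one passage through each $Z_r$, of type $(a_r,b_r)$, say.

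The *pattern* $(r,a)$ prescribes the type $(a,1-a)$ on $Z_r$. On $Z_{r+j}$, for $1\le j\le D-1$, it prescribes $(a,a)$ if $j$ is odd and $(1-a,1-a)$ if $j$ is even.

**Lemma 3.** *The following hold.*

*(i) $|\mathcal T|\le N^{4D}$.*

*(ii) A ring with $a_1\ne b_D$ belongs to $\mathcal T$.*

*(iii) A ring that follows a pattern is a tour and belongs to $\mathcal T$.*

*Proof.* Apply Kruskal's algorithm to the cities other than $o$. Levels 0 and 1 leave $2D+1$ components, which the links connect. Thus a 1-tree lies in $\mathcal T$ exactly when it consists of the rigid edges, all but one edge of each cycle, and $2D$ links. There are at most $4N$ links, so $|\mathcal T|\le N^D(4N)^{2D}\le N^{4D}$.

If $a_1\ne b_D$, the ring is connected on the cities other than $o$ and has $N-2$ edges there. This gives (ii).

Since $D$ is odd, a pattern has $a_{r+1}\ne b_r$ for every $r$. The passages and rigid edges then form a single Hamiltonian cycle, and (iii) follows. □

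### 3.2. Colorings

A *coloring* $\sigma$ gives each cycle vertex a color in $\{0,1\}$, subject to two conditions. Both colors occur on every cycle, and every vertex has a neighbor of its own color on its cycle. Equivalently, the bichromatic cycle edges form a matching with a positive even number of edges on each cycle. Every such matching comes from a coloring.

Let $H^\sigma$ consist of the terminals $w_r^1$ and the vertices of color 1. Let $F^\sigma$ consist of the rigid edges and cycle edges in $\delta(H^\sigma)$. It is a matching with $D$ rigid edges and an even number of cycle edges, so $t_\sigma:=|F^\sigma|$ is odd. Write $\beta^\sigma=\beta_{H^\sigma,F^\sigma}$.

**Lemma 4.** *If $t\ge3D$, at least $\Phi(N,t)N^{-8D}$ colorings satisfy $t_\sigma\le t$.*

*Proof.* Split a path on $N$ vertices into $D$ intervals, with as many vertices as the respective cycles, followed by $2D+1$ further vertices. Identify each interval with its cycle minus one edge. Modify a matching of the path with at most $t$ edges as follows.

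1. Delete the edges not contained in an interval. There are at most $2D$.
2. Delete the edges meeting the first four vertices of an interval. There are at most $2D$.
3. Delete $3D$ further edges, or all of them if fewer remain.
4. Delete one edge from each interval that has an odd number left.
5. In each interval, add the two edges that match its first four vertices.

The result has at most $t-D$ edges, with a positive even number on each cycle. It therefore comes from a coloring with $t_\sigma\le t$. The original matching is determined by the result and the set of at most $8D$ deleted edges, for which there are at most $N^{8D}$ choices. □

Given $\sigma$, call a passage $(y,z,a,b)$ *clean* if $\sigma(y)=\sigma(z)=a=b$. Call it *nearly clean* if $\sigma(y)=\sigma(z)$ and $a\ne b$. Every cycle has a clean or nearly clean passage of each type.

Such passages delete no tooth. A clean passage has no link in $\delta(H^\sigma)$, and a nearly clean one has exactly one. Hence, for a ring $T$ made of such passages,

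$$\beta^\sigma(T)=\text{the number of nearly clean passages of }T. \tag{5}$$

If the ring also follows a pattern, we call it a *tight tour*. Tight tours have $\beta^\sigma=1$.

Define a distribution $\lambda_r^\sigma$ on the clean passages through $Z_r$. Choose a color $a$, then a vertex $y$ of $Z_r$ of color $a$, then a neighbor $z$ of $y$ of color $a$, each uniformly, and take $(y,z,a,a)$. Let $\pi^\sigma$ be the expected incidence vector of a ring whose passages have these distributions. It does not depend on how the cycles are coupled.

### 3.3. Costs

For $K>0$, set

$$c^\sigma:=d^\sigma+K(\kappa+3),\qquad d^\sigma:=\delta(H^\sigma)+\sum_{uv\in F^\sigma}\delta(\{u,v\}),$$

where 3 is added to every entry of $\kappa$. The vector $d^\sigma$ is a sum of cuts, and $\kappa+3$ has entries in $[3,6]$. So $c^\sigma$ is a metric. The entries of $d^\sigma$ lie in $\{0,1,2,3\}$, and for $K=1$ all costs are integers between 3 and 9.

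Let $W^\sigma$ be the set of ends of the teeth. Since $p(\delta(\{u,v\}))=p(\delta(u))+p(\delta(v))-2p_{uv}$, every vector $p$ satisfies

$$\langle c^\sigma,p\rangle=K\langle\kappa+3,p\rangle+3t_\sigma+\beta^\sigma(p)+\sum_{v\in W^\sigma}\big(p(\delta(v))-2\big). \tag{6}$$

Let $\omega\le6N$ be the common value of $\langle\kappa+3,T\rangle$ for $T\in\mathcal T$.

**Lemma 5.** *The point $\pi^\sigma$ lies in $P\cap\operatorname{conv}\mathcal T$, and $\beta^\sigma(\pi^\sigma)=0$. For the costs $c^\sigma$,*

$$\mathrm{HK}=\langle c^\sigma,\pi^\sigma\rangle=K\omega+3t_\sigma,\qquad z(\{\beta^\sigma\ge1\})=\mathrm{OPT}=\mathrm{HK}+1.$$

*Proof.* Couple the passages so that $a_1=\dots=a_{D-1}\ne a_D$. By Lemma 3(ii) and (5), $\pi^\sigma$ is an average of members of $\mathcal T$ with $\beta^\sigma=0$. The root and the cycle vertices have degree 2 in every ring. Each terminal has expected degree $1+\frac12+\frac12$. Thus $\pi^\sigma\in P$.

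For $p\in P$, (6) gives $\langle c^\sigma,p\rangle\ge K\omega+3t_\sigma+\beta^\sigma(p)$, with equality if $p\in\operatorname{conv}\mathcal T$. The two stated values are therefore lower bounds, attained by $\pi^\sigma$ and by any tight tour, respectively. □

The set $\mathcal T$ does not depend on $\sigma$. The next result shows that the oracle sees no other 1-trees.

**Lemma 6.** *Consider the costs $c^\sigma$. Suppose the inequalities generated so far lie in a given finite set $S$ of valid inequalities, with coefficients of absolute value at most $\Gamma$. A submitted 1-tree lies in $\mathcal T$ in each of these cases:*

*(i) it is of kind (M), and $\pi^\sigma$ satisfies $S$;*

*(ii) it is of kind (M), and $K$ is large enough in terms of $S$ and $N$;*

*(iii) it is of kind (B$_\rho$), and $K>2(3+2\rho+\rho\Gamma|S|)$.*

*Proof.* If $\langle\kappa+3,p\rangle=\omega$, every decomposition of $p$ into 1-trees uses only $\mathcal T$. In case (i) the master value is HK, so (6) forces this equality for all optimal solutions.

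For (ii), the master problems for the subsets of $S$ have finitely many vertices altogether. At each vertex, $\langle\kappa+3,p\rangle$ either equals $\omega$ or exceeds it by at least a fixed positive amount. For large $K$, vertices of the second sort cost more than a tight tour and cannot be optimal.

In case (iii), the Lagrangian cost of an edge $e$ differs from $K(\kappa_e+3)$ by at most $3+2\rho+\rho\Gamma|S|<K/2$. Every ordering of the edges by Lagrangian cost is then an ordering by level. Each minimum 1-tree is produced by the greedy algorithm for some such ordering, so it lies in $\mathcal T$. □

## 4. What one valid inequality can do

We first show that averaging the points $\pi^\sigma$ over colorings that disagree often enough gives a combination of tours. For a nonempty set $A$ of colorings and a cycle vertex $y$, let $q_y\in[0,\frac12]$ be the frequency in $A$ of the less frequent color of $y$.

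**Lemma 7.** *If $\sum_yq_y\ge M$, then $\bar\pi:=|A|^{-1}\sum_{\sigma\in A}\pi^\sigma$ is a convex combination of tours.*

*Proof.* Let $\lambda_r$ be the average of the $\lambda_r^\sigma$ over $A$. It gives mass $\frac12$ to each straight type. For each vertex $y$ of $Z_r$ and each $a$, it gives mass at least $q_y/(2M)$ to the passages $(y,\cdot,a,a)$. Choose

$$0\le\varepsilon_y\le \frac{q_y}{2M}\quad\text{with}\quad\sum_y\varepsilon_y=\frac12,\qquad\text{and put}\quad\theta_r:=2\sum_{y\in Z_r}\varepsilon_y .$$

Then $\sum_r\theta_r=1$.

For every $y$ and both values of $a$, take mass $\varepsilon_y$ from the passages $(y,z,a,a)$ and move it to the corresponding passages $(y,z,1-a,a)$. This only replaces the link $yw_r^a$ by $yw_r^{1-a}$. The changes for $a=0$ and $a=1$ cancel in expectation. The new distribution $\lambda_r'$ therefore has the same mean as $\lambda_r$. It gives mass $\theta_r/2$ to each crossing type and $(1-\theta_r)/2$ to each straight type.

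Now choose the pattern $(r,a)$ with probability $\theta_r/2$. On each cycle, draw a passage from the new distribution conditioned on the prescribed type. By Lemma 3(iii), the resulting ring is a tour. On a given $Z_r$, each crossing type is prescribed with probability $\theta_r/2$, and each straight type with probability $\sum_{r'\ne r}\theta_{r'}/2=(1-\theta_r)/2$. The passage through $Z_r$ thus has distribution $\lambda_r'$, and the expected tour is $\bar\pi$. □

**Corollary 8.** *A valid inequality is violated by $\pi^\sigma$ for at most $(eD)^M\le N^M$ colorings $\sigma$.*

*Proof.* Let $A$ be the set of these colorings, and assume it is nonempty. The average $\bar\pi$ also violates the inequality, so $\sum_yq_y<M$ by Lemma 7.

Let $n$ be the number of cycle vertices, so that $M\le n\le DM$. The binary entropy function $h$ is concave and satisfies $h(q)\le q\ln(e/q)$, where the right side increases on $[0,1]$. Subadditivity of entropy, applied to a uniform member of $A$, gives

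$$\ln|A|\le\sum_yh(q_y)\le n\,h\Big(\frac1n\sum_yq_y\Big)\le M\ln\frac{en}{M}\le M\ln(eD).\qquad\square$$

Closing the whole gap requires an inequality from which the coloring can be read off. Let $\tau^\sigma$ be the average of the tight tours of $\sigma$.

**Lemma 9.** *For a valid inequality $g\le0$, at most one coloring $\sigma$ satisfies $g(\tau^\sigma)=0<g(\pi^\sigma)$.*

*Proof.* Write $g(p)=\langle\gamma,p\rangle-\gamma_0$, and let $\sigma$ be such a coloring. By validity, $g$ vanishes on all its tight tours.

Every type on $Z_r$ occurs in some tight tour. In that tour, the passage through $Z_r$ can be replaced by any clean or nearly clean passage of the same type. Hence all such passages of type $(a,b)$ have the same $\gamma$-weight, say $\gamma_r(a,b)$.

The patterns $(r,0)$ and $(r,1)$ together use each crossing type once on $Z_r$, and each straight type once on every other cycle. The point $\pi^\sigma$ uses each straight type with weight $\frac12$ on every cycle. Adding the equations $g=0$ for two tight tours with these patterns gives

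$$\gamma_r(0,0)+\gamma_r(1,1)-\gamma_r(0,1)-\gamma_r(1,0)=2g(\pi^\sigma)>0. \tag{7}$$

For $y\in Z_r$, put $\Delta(y):=\gamma_{yw_r^1}-\gamma_{yw_r^0}$. This number depends only on $g$. Let $b=\sigma(y)$, and let $z$ be a neighbor of $y$ of color $b$. Comparing the passages $(y,z,1,b)$ and $(y,z,0,b)$ yields $\Delta(y)=\gamma_r(1,b)-\gamma_r(0,b)$. By (7), $\Delta$ takes exactly two values on $Z_r$, and it takes the larger one precisely at the vertices of color 1. So $g$ determines $\sigma$. □

## 5. Lower bounds. Primal Results

### 5.1. The threshold

**Theorem 10.** *Let $N\ge576$, $t\ge\sqrt N$, and*

$$s<\Phi(N,t)\,N^{-8\sqrt N}.$$

*For every list system $\Lambda$ there is a coloring $\sigma$ with the following properties. For the metric costs $c^\sigma$, one blossom with at most $t$ teeth raises the bound from $\mathrm{HK}$ to $\mathrm{OPT}=\mathrm{HK}+1$. No run of depth at most $s$ obtains a bound above $\mathrm{HK}$, provided that either*

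*(i) all submitted 1-trees are of kind (M), with $K>0$ arbitrary; or*

*(ii) each is of kind (M) or (B$_\rho$), and $K>2(3+2\rho+\rho\Gamma2^N)$, where $\Gamma$ bounds the absolute values of the coefficients in the lists $\Lambda_s(T)$.*

*Proof.* Let $D$ be the largest odd integer not exceeding $\sqrt N/3$. Then $D\ge\sqrt N/4$, so $M\le4\sqrt N$ and $12D+M\le8\sqrt N$. Also $t\ge3D$. Put

$$S:=\bigcup_{T\in\mathcal T}\Lambda_s(T). \tag{8}$$

By Lemma 3(i), $|S|\le sN^{4D}\le2^N$. By Corollary 8, the number of colorings for which $\pi^\sigma$ violates a member of $S$ is at most

$$sN^{4D+M}<\Phi(N,t)N^{-8D}.$$

Lemma 4 now gives a coloring with $t_\sigma\le t$ for which $\pi^\sigma$ satisfies $S$. Lemma 5 yields the first assertion, as well as $z(S)=\mathrm{HK}$.

While all generated inequalities lie in $S$, Lemma 6 shows that the next submitted 1-tree lies in $\mathcal T$. The inequalities it contributes then lie in $S$ too. By induction the run never leaves $S$, and its bounds are at most $z(S)$. □

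For $t=N$, the threshold is $\phi^{N-O(\sqrt N\log N)}$. Below it, price-and-cut can fail to make any progress with costs in $\{3,\dots,9\}$. With the $O(\phi^N)$ entries of Lemma 2, it reaches the full blossom bound on every instance.

If the aim is to reach $z_t$ exactly, the estimate is tight up to a polynomial factor and also covers small $t$.

**Theorem 11.** *Let $N\ge19$, $t\ge9$ and $s<\Phi(N,t)N^{-36}$. For every list system $\Lambda$ the following hold.*

*(i) $\Lambda_s$ is not $t$-complete.*

*(ii) For each $\rho$ there is a metric instance with $z_t=\mathrm{OPT}$ on which no run of depth at most $s$, with submissions of kind (M) or (B$_\rho$), reaches $z_t$.*

*Proof.* Take $D=3$ and define $S$ by (8). Then $|S|\le sN^{12}<\Phi(N,t)N^{-24}$. By Lemmas 4 and 9, there is a coloring with $t_\sigma\le t$ such that each $g\in S$ has either $g(\tau^\sigma)<0$, or $g(\tau^\sigma)=0$ and $g(\pi^\sigma)\le0$. For small $\eta>0$, the point

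$$p:=(1-\eta)\tau^\sigma+\eta\pi^\sigma\in P\cap\operatorname{conv}\mathcal T$$

therefore satisfies $S$. Since $\beta^\sigma(p)=1-\eta$, this proves (i).

By (6), $z(S)\le\mathrm{OPT}-\eta$ for the costs $c^\sigma$, whatever $K$ is. Choose $K$ as in Lemma 6(ii) and (iii). The induction in the preceding proof keeps the run inside $S$, which proves (ii). □

In particular, for fixed $t$ the shortest $t$-complete lists have length $N^{t-O(1)}$, where the $O(1)$ term is bounded independently of $t$ as $N\to\infty$.

### 5.2. The effect of memory and averaging

An oracle might store something between calls, inspect part of $J$ or of the costs, or average several Lagrangian solutions. To model this, let the lists be indexed by pairs. The first component is a sum of at most $k$ submitted 1-trees, which determines their equal-weight average. The second is a string of $B$ bits, which may depend in any way on the instance and the run.

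**Corollary 12.** *Let $1\le k=o(N)$ and $B=o(N)$. For such list systems, the conclusions of Theorem 10 with $t=N$ hold for all depths up to $\phi^{N-o(N)}$.*

*Proof.* Choose odd $D\to\infty$ with $D\le\sqrt N/3$ and $kD=o(N)$. A sum of at most $k$ members of $\mathcal T$ is determined by the multiset of their deleted cycle edges and their links. This multiset has at most $3kD$ elements, taken from at most $5N$ edges. The number of lists that can be consulted is thus at most

$$2^B\binom{5N+3kD}{3kD}=e^{o(N)}.$$

Also $(eD)^M\le(eD)^{N/D}=e^{o(N)}$ and $N^{8D}=e^{o(N)}$. Repeat the proof of Theorem 10, taking the union in (8) over these lists. □

### 5.3. Approximate bounds

We now determine the cost of coming close to the blossom bound $z_N$, in a range of accuracies.

**Corollary 13.** *Fix $\alpha\in(\frac12,1)$ and let $\varepsilon=N^{-\alpha}$. Let $s^*$ be the least $s$ for which some list system guarantees that price-and-cut stops with a bound of at least $z_N/(1+\varepsilon)$ on every metric instance. Then $s^*=N^{\Theta(1/\varepsilon)}$ as $N\to\infty$.*

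*Proof.* For the lower bound, apply Theorem 10(i) with $t=\lfloor1/(4\varepsilon)\rfloor$ and $K=1/(6N)$. Then $\mathrm{HK}\le3t+1<1/\varepsilon$, so $z_N=\mathrm{HK}+1>(1+\varepsilon)\mathrm{HK}$. Moreover $\Phi(N,t)\ge(N/(2t))^t\ge N^{(1-\alpha)t}$ and $\sqrt N=o(t)$. Hence $s^*\ge N^{\Omega(1/\varepsilon)}$.

For the upper bound, we claim that $z_N\le(1+8/t)z_t$ for metric costs, $t\ge2$ and $N\ge5$. Lemma 2 with $t=\lceil8/\varepsilon\rceil$ then gives $s^*\le2N^t$.

Number the cities along an optimal tour $T_1$. If $N$ is odd, let $T_2$ visit them in steps of two. If $N$ is even, let $T_2$ visit $1,3,\dots,N-1,2,N,N-2,\dots,4$. The two tours are edge-disjoint. Each edge of $T_2$ shortcuts two edges of $T_1$, except for at most two that shortcut three. So $T_2$ costs at most $4\,\mathrm{OPT}$.

Doubling a minimum spanning tree shows that $\mathrm{OPT}\le2\,\mathrm{HK}$. Hence $u:=(T_1+T_2)/2$ costs at most $5z_t$. Its entries are at most $\frac12$, so $\beta_{H,F}(u)\ge|F|/2$.

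Let $p$ attain $z_t$. The point $(1-\frac2t)p+\frac2tu\in P$ satisfies the blossoms with at most $t$ teeth by convexity. It satisfies the others because $\beta_{H,F}(p)\ge0$ and $\beta_{H,F}(u)>t/2$. Its cost is at most $(1+8/t)z_t$. □

## 6. Dynamic bundle methods. Dual Results

To apply Theorem 10(ii), we need a bound on the multipliers that does not depend on $K$. Fix a finite family $L$ and put $G:=\max_{T\in\mathcal Q}|(g_j(T))_{j\in L}|$. Fix $m\in(0,1]$, $\mu_{\min}>0$, and a first stability center $x^0\ge0$ supported on the degree constraints. We use only the following properties.

**(a)** The iterate $x^\ell$ minimizes $\check f(x)+\frac12\mu_\ell|x-\hat x|^2$ over the nonnegative vectors supported on $J_\ell$. Here $\hat x$ is the current center and $\mu_\ell\ge\mu_{\min}$. The current model $\check f\le f$ is convex and $G$-Lipschitz.

**(b)** The set $J_\ell$ contains the degree constraints and the support of $\hat x$.

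**(c)** The center either stays or moves to $x^\ell$. It moves only if $f(x^\ell)\le f(\hat x)-m\delta_\ell$, where $\delta_\ell:=f(\hat x)-\check f(x^\ell)$.

**(d)** Only 1-trees returned by the evaluations of $f$ at the iterates are submitted to the oracle.

Algorithm 4 of [BS04] has these properties when $\mu_\ell\ge\mu_{\min}$, the degree constraints stay dualized, and no aggregate point is separated. The rules for managing the bundle, breaking ties and removing other inequalities are immaterial.

**Theorem 14.** *Let $N,t,s$ be as in Theorem 10, and let $\Lambda$ take its inequalities from $L$. There is a metric instance with integer costs, depending on $\Lambda,s,t,L,x^0,m$ and $\mu_{\min}$, with the following properties. One blossom with at most $t$ teeth raises the bound from $\mathrm{HK}$ to $\mathrm{OPT}=\mathrm{HK}+1$. Every method satisfying (a)–(d) has $-f(x^\ell)\le\mathrm{HK}$ for as long as its depth is at most $s$.*

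*Proof.* Take $S$ and $\sigma$ from the proof of Theorem 10. Set

$$R:=|x^0|+\sqrt N,\qquad \rho:=\sqrt N+\Big(R^2+\frac{2GR}{m\mu_{\min}}\Big)^{1/2}+\frac G{\mu_{\min}},$$

and let $K$ be the least integer allowed by Theorem 10(ii).

Let $x^*$ equal 1 on the degree constraints of the cities outside $W^\sigma$, and 0 elsewhere. The degrees of a 1-tree sum to $2N$. By (6), its Lagrangian cost at $x^*$ is therefore $K\langle\kappa+3,T\rangle+3t_\sigma+\beta^\sigma(T)$. A ring of clean passages in $\mathcal T$ minimizes this, so $f(x^*)=-\mathrm{HK}$. Note that $|x^*|\le\sqrt N$ and $|x^0-x^*|\le R$.

Suppose that all inequalities added before computing $x^\ell$ lie in $S$. Since $z(S)=\mathrm{HK}$, all iterates up to $x^\ell$ have $f\ge f(x^*)$. By strong convexity, every $x$ feasible in (a) satisfies

$$\check f(x)+\tfrac12\mu_\ell|x-\hat x|^2\ge\check f(x^\ell)+\tfrac12\mu_\ell|x^\ell-\hat x|^2+\tfrac12\mu_\ell|x-x^\ell|^2. \tag{9}$$

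Both $\hat x$ and $x^*$ are feasible, by (b). With $x=\hat x$, (9) gives $\delta_\ell\ge0$ and $|x^\ell-\hat x|\le G/\mu_{\min}$. With $x=x^*$, and using $\check f(x^*)\le f(x^*)\le f(\hat x)$, it gives

$$|x^\ell-x^*|^2\le|\hat x-x^*|^2+2\delta_\ell/\mu_{\min}. \tag{10}$$

The same relations hold at all earlier iterations. By (c), the nominal decreases at the iterations that moved the center sum to at most $(f(x^0)-f(x^*))/m\le GR/m$. Summing (10) over these iterations yields $|\hat x-x^*|^2\le R^2+2GR/(m\mu_{\min})$. Hence $|x^\ell|\le\rho$, and also $|x^0|\le\rho$.

By (d) and Lemma 6(iii), the 1-trees submitted at iteration $\ell$ lie in $\mathcal T$. As long as the depth is at most $s$, the new inequalities lie in $S$. The result follows by induction. □

Take for $L$ the degree constraints and the regular path inequalities, and let $t=N$. For fixed $m$ and $\mu_{\min}$ and bounded entries of $x^0$, the costs have polynomially many bits. With any ranking oracle, the working set must grow to $\phi^{N-o(N)}$ inequalities before the bound exceeds HK, although the degree constraints and one further inequality prove optimality. With a deterministic polynomial-time heuristic that reads only the 1-tree, the bound never exceeds HK when $N$ is large. The failure described in [BS04, Remark 1] thus occurs for the metric TSP, and no ordering of the inequalities repairs it at subexponential cost.

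## 7. Concluding Remarks

For oracles that see one 1-tree and not the costs, and for submissions of kind (M) or (B$_\rho$), the results can be summarized as follows.

- To reach the bound of the blossoms with at most $t\ge9$ teeth, the required list length is $\Phi(N,t)$ up to a polynomial factor.
- With no limit on the teeth, $\phi^{N-o(N)}$ entries can be needed to make any progress, even when one blossom closes the gap.

These are asymptotic worst-case statements, and we have not optimized the error terms. They are compatible with the good behavior of 1-tree heuristics on the test problems of [BS04].

They also show what a subexponential guarantee on the working set of a method satisfying (a)–(c) would require. The oracle must receive more than one Lagrangian solution and a little memory. The natural candidate is the aggregate primal point of [BS04, Corollary 6], which the bundle method computes anyway.
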